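# ERROR ACCUMULATION IN REPEATED CHANGE LOCALIZATION FOR DYNAMIC GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small change in a Gaussian graphical model on $p$ variables can be localized from polylogarithmically many samples, however dense the graph, if the preceding model is known exactly. A deployed monitor knows at best the initial model. We show that errors then accumulate for every algorithm, and we determine how fast. In high dimension, the optimal latency after $J$ changes of size $\Delta$ is $\Theta(J^2\Delta^2\kappa^{-2}\log p)$, where $\kappa$ is the minimum edge strength. If the successive models are spectrally comparable, the required spacing between changes is $\min\{J,\sqrt p\}$, up to an arbitrarily small loss in the exponent. Above this spacing, logarithmic latency can be sustained indefinitely. Without spectral assumptions, indefinite tracking remains possible at spacing $\widetilde O(p^{3/4})$, but requires spacing $\widetilde\Omega(p^{3/5})$. Both of our algorithms run in polynomial time.

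***Index Terms—*** change localization, Gaussian graphical models, error accumulation, minimax lower bounds

## 1. INTRODUCTION

Gaussian graphical models describe conditional dependencies in systems such as power grids, gene networks and markets. These systems change, and relearning a dense model by least squares takes more than $p$ samples each time.

Zahin, Li and Dasarathy [1] proposed learning only the change. If every neighborhood moves by at most $\Delta$ in $\ell_1$ norm, their algorithm FOLk-DGM localizes each of $J$ changes with latency $O(\Delta^4\kappa^{-4}\log^3(pJ))$, with no sparsity assumption. It takes the true pre-change weights as input at every change, and they suggest that accurate estimates can be substituted. An online method, however, must produce those estimates itself. Can any algorithm do so indefinitely, and how often may the model then change? This paper makes three contributions.

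1. **A Quadratic Accumulation Law.** When only the initial model is known and $p$ is large, the optimal latency is $\Theta(J^2\Delta^2\kappa^{-2}\log p)$ (Theorems 5.2 and 6.2). Thus $J$ small changes are as hard as one change of size $J\Delta$. No algorithm can match the guarantee of [1] without being given the pre-change weights.

2. **A Square-Root Speed Limit.** If the precision matrices stay within a constant spectral factor of one another, accumulation is only linear, and it stops at $\sqrt p$ (Theorems 5.5 and 6.5). With slightly more spacing, the latency is logarithmic for any number of changes. With slightly less, no algorithm can tell whether one specified strong edge has been deleted.

3. **Sublinear Tracking Without Conditioning.** With bounds only on the diagonals of the covariance and precision matrices, $\widetilde O(p^{3/4})$ samples per change suffice indefinitely (Theorem 5.2). This setting is polynomially harder than the previous one, since $\widetilde\Omega(p^{3/5})$ samples are necessary (Theorem 6.5). We do not close this last gap.

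The table gives the required spacing for fixed $\Delta$ and $\kappa$, suppressing logarithms and arbitrarily small powers.

| Assumptions | Few changes | Arbitrarily many changes |
|---|---|---|
| Spectrally stable | $J$ | $\sqrt p$ |
| Diagonal bounds only | $J^2$ | between $p^{3/5}$ and $p^{3/4}$ |

## 2. RELATED WORK

Earlier guarantees mostly fall into two groups. Methods for time-varying and piecewise constant graphs [2, 3, 4] assume that every graph is sparse, so that it can be relearned from a short window. Methods for differential networks [5, 6] allow dense models but compare only two of them, as do the lower bounds of [7]. Neither group faces accumulation. The closest work is [1], which builds on [8, 9] and is given the pre-change weights.

In online learning, Baby and Wang [10] obtain dynamic regret $\widetilde O(p^{1/3}T^{1/3}V^{2/3})$ for strongly convex losses and comparators of $\ell_1$ path length $V$. This suggests the scale $\sqrt p$. It controls only a time-averaged loss, and gives neither a guarantee at a specified change nor a lower bound for graph recovery.

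Several of our tools are borrowed. Algorithm 1 is a minimax affine estimator in the sense of Donoho [11]; see [12, 13] for its counterparts in static regression. Its analysis uses Maurey's sampling argument [14] and the small-ball method [15]. The $\chi^2$ calculation in Theorem 6.2 follows [16, 17]. Hiding a functional from low-order statistics by means of an unknown covariance goes back to [18, 19], and we analyze our version by information percolation [20, 21]. The dynamic mechanism added here is to build hidden weights slowly and then activate them with one small change.

## 3. NOTATION AND PRELIMINARIES

Let $1=t_0<t_1<\dots<t_J$ be known change times. *Epoch* $j$ runs from $t_j$ until the next change. In it we observe independent samples $X_t\sim\mathcal N(0,\Sigma^{(j)})$, with precision matrix $K^{(j)}$ and graph $G^{(j)}$. The sequence of models does not depend on the samples. As in [1], every model satisfies

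$$\Sigma_{ii}\le\sigma_{\max},\qquad K_{ii}\le K_{\max},\qquad |K_{il}|\ge\kappa\sqrt{K_{ii}K_{ll}}\ \text{ for every edge }\{i,l\},$$

where $\kappa\le1$. For a vertex $i$, let $w_i=-K_{i,\setminus i}/K_{ii}$ be its weight vector. With $i$ fixed, put $y_t=X_{t,i}$ and $z_t=X_{t,\setminus i}$, and let $w_t$ be the weight vector in force at time $t$. Then

$$y_t=\langle w_t,z_t\rangle+\eta_t, \tag{1}$$

where the $\eta_t$ are independent centered Gaussians of variance at most $\sigma_{\max}$, independent of all the $z_t$.

Write $S_t=\operatorname{Cov}(z_t)$ and $\|x\|_S^2=x^\top Sx$. The Schur complement formula and Cauchy–Schwarz give, for all $X\in\mathbb R^p$ and $x\in\mathbb R^{p-1}$,

$$X_{\setminus i}^\top S_t^{-1}X_{\setminus i}\le X^\top K_tX,\qquad \|x\|_\infty\le\sqrt{K_{\max}}\,\|x\|_{S_t}. \tag{2}$$

**Assumption 3.1.** For all $i$ and $j$, $\|w_i^{(j)}-w_i^{(j-1)}\|_1\le\Delta$.

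This is the form used by the algorithm of [1], which states its assumption on the rows of $K^{(j)}-K^{(j-1)}$. The two forms agree up to constants when the diagonal of $K$ is unchanged. All our hard instances satisfy both.

**Assumption 3.2.** Every epoch contains at least $t_*$ samples.

A sequence meeting these conditions is *admissible*. It is *$\gamma$-stable* if also $K^{(j)}\preceq\gamma K^{(j')}$ for all $j,j'$. Uniformly bounded eigenvalues imply stability.

**Problem Setup.** The algorithm knows $K^{(0)}$, the change times and the parameters. It has *latency $n\le t_*$ at level $\delta$* if, for every admissible sequence and every $j$, it outputs $G^{(j)}$ with probability at least $1-\delta$ using the samples before time $t_j+n$. Replacing $\delta$ by $\delta/J$ makes all outputs correct simultaneously. We write $\ell=\log(2p/\delta)$.

## 4. THE TRACKING ALGORITHMS

Both algorithms estimate every weight to within $\kappa/3$ and declare $\{i,l\}$ an edge when $\max(|\widehat w_{il}|,|\widehat w_{li}|)>\kappa/2$. This recovers the graph, because $w_{il}w_{li}=K_{il}^2/(K_{ii}K_{ll})$. We describe them for a fixed vertex $i$ and change $j$.

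A *path* $v$ assigns a vector $v^{(e)}$ to each of several consecutive epochs $e=a,\dots,b$, and $v_t$ denotes its value at time $t$. Vectors are identified with constant paths. Put

$$\mathsf Zv=(\langle z_t,v_t\rangle)_t,\qquad \|v\|_{\rm TV}=\|v^{(a)}\|_1+\sum_{e>a}\|v^{(e)}-v^{(e-1)}\|_1 .$$

**Key Idea of Algorithm 1.** We estimate each weight by a linear combination of recent responses $y_t$. The coefficients are chosen so that no past change, whatever its direction, can create much bias.

> **Algorithm 1: BALANCED ESTIMATION**
>
> 1. Keep the $n$ new samples and the $W=\lceil C_0(p+\ell)\rceil$ samples before them, or all earlier samples if there are fewer. Here $C_0$ is a large constant. Set $\rho=3\sqrt{\sigma_{\max}\ell}$.
> 2. For each $l\ne i$, define $r_e(a)=\mathbf e_l-\sum_{t\ge t_e}a_tz_t$, summing over the kept samples, and minimize
> $$\Phi(a)=\rho\|a\|_2+\Delta\sum_{e=1}^j\|r_e(a)\|_\infty .$$
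> 3. Return $\widehat w_l=\sum_ta_ty_t+\langle r_0(a),w^{(0)}\rangle$.

**Key Idea of Algorithm 2.** A long window locates the recent average of the weights. Successively shorter windows then correct it inside successively smaller $\ell_1$ balls.

The subroutine $\mathrm{FIT}(I,u,R)$ takes equally many samples from each epoch in $I$. It minimizes $\|y-\mathsf Zv\|_2$ over paths with $\|v-u\|_{\rm TV}\le R$ and returns the average of the $v^{(e)}$. The variant $\mathrm{FIT}(I,\mathrm{free},R)$ also minimizes over the center $u$.

> **Algorithm 2: COARSE-TO-FINE ESTIMATION** (parameter $H\in\mathbb N$)
>
> 1. Set $M=\min\{j,\lceil\sqrt p/\Delta\rceil\}$. For $h=0,\dots,H$, let $I_h$ be the last $M_h=\lceil M^{1-h/H}\rceil$ epochs before epoch $j$. Give each stage $h$ its own $\lfloor t_*/(H+1)\rfloor$ samples from each epoch.
> 2. If $M=j$, set $u_0=w^{(0)}$. Otherwise set $u_0=\mathrm{FIT}(I_0,\mathrm{free},\Delta M)$.
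> 3. For $h=1,\dots,H$, set $u_h=\mathrm{FIT}(I_h,u_{h-1},2\Delta M_{h-1})$.
> 4. Return $\mathrm{FIT}(\{j\},u_H,\Delta)$, computed on the $n$ new samples.

All these optimizations are convex programs of polynomial size. In Algorithm 1, the terms $r_e$ for changes older than the window coincide.

## 5. THEORETICAL GUARANTEES

Constants $C,c$ in this section depend on $\sigma_{\max}$ and $K_{\max}$, and also on $\gamma$ for stable sequences. An event is *likely* if it fails with probability at most $e^{-A\ell}$, where $A$ can be made any fixed number by adjusting constants. We may therefore intersect polynomially many likely events.

The unit ball of $\|\cdot\|_{\rm TV}$ is the convex hull of the *steps*, meaning the paths $\pm\mathbf e_l\mathbb 1\{e\ge e_0\}$. With $N\ge\ell$ samples, it is likely that every step $d$ satisfies

$$\|\mathsf Zd\|_2\le C\sqrt N,\qquad |\langle P\eta,\mathsf Zd\rangle|\le C\sqrt{N\ell}. \tag{3}$$

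Here $P$ is any given orthogonal projection depending only on the $z_t$. Both bounds are Gaussian tail bounds.

**Lemma 5.1.** *Let $\mathcal X$ be a bounded deterministic set of paths over $N$ samples. Set*
$$\mathfrak w=\mathbb E\sup_{x\in\mathcal X}\Big|\sum_t\langle z_t,x_t\rangle\Big|,\qquad \mathfrak r^2=\sup_{x\in\mathcal X}\sum_t\|x_t\|_{S_t}^2 .$$
*It is likely that all $x\in\mathcal X$ satisfy*
$$\sqrt{2/\pi}\,\sum_t\|x_t\|_{S_t}\le\sqrt N\|\mathsf Zx\|_2+2\mathfrak w+C\sqrt\ell\,\mathfrak r .$$

*Proof.* Let $F=\sup_x\sum_t(\mathbb E|\langle z_t,x_t\rangle|-|\langle z_t,x_t\rangle|)$. Symmetrization and contraction [14] give $\mathbb EF\le2\mathfrak w$. As a function of the whitened samples, $F$ is $\mathfrak r$-Lipschitz, so Gaussian concentration applies. Finally, $\|\mathsf Zx\|_1\le\sqrt N\|\mathsf Zx\|_2$. ∎

**Theorem 5.2.** *Let $V=\Delta(1+p/t_*)$. Algorithm 1 has latency $n$ at level $\delta$ whenever*
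$$t_*\ \ge\ n\ \ge\ \frac{C\ell}{\kappa^2}\,\min\big\{(1+J\Delta)^2,\ (1+V)^3\big\}.$$

*Proof.* **Step 1: reduction to a noiseless problem.** Writing $w_t$ as $w^{(0)}$ plus its increments in (1) gives

$$w^{(j)}_l-\widehat w_l=\sum_{e=1}^j\langle r_e(a),w^{(e)}-w^{(e-1)}\rangle-\langle a,\eta\rangle .$$

The vector $a$ depends only on the $z_t$. With probability at least $1-\delta/2$, we therefore have $|\langle a,\eta\rangle|\le\rho\|a\|_2$ for all $i,l$. The error is then at most $\min\Phi$.

Let $x$ range over paths with $x^{(0)}=0$ and increments of $\ell_1$ norm at most $\Delta$. Then

$$\Phi(a)=\max_x\{x^{(j)}_l-\langle a,\mathsf Zx\rangle+\rho\|a\|_2\}.$$

This set of paths is compact and convex, so the minimax theorem yields

$$\min\Phi=\max\{x_l^{(j)}:\|\mathsf Zx\|_2\le\rho\}.$$

Call the paths in this maximum *invisible*, and let $S$ be the covariance of $z_t$ in epoch $j$. By (2), it suffices to prove that every invisible path has $\|x^{(j)}\|_S\le r:=\kappa/(3\sqrt{K_{\max}})$.

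**Step 2: use of the new samples.** Suppose that all invisible endpoints $x^{(j)}$ lie in a deterministic star-shaped set $\mathcal S$ with

$$\mathbb E\sup_{x\in\mathcal S}|\langle z,x\rangle|\le D\sqrt\ell,\qquad z\sim\mathcal N(0,S). \tag{4}$$

Apply Lemma 5.1 on the $n$ new samples to the constant paths in $\mathcal S$ of $S$-norm $r$. An invisible endpoint of norm at least $r$ could be scaled into this set, giving

$$\sqrt{2/\pi}\,nr\le\sqrt n\,(\rho+2D\sqrt\ell+Cr\sqrt\ell).$$

This is impossible once $n\ge C(1+D^2)\ell/\kappa^2$.

The $\ell_1$ ball of radius $j\Delta$ satisfies (4) with $D=Cj\Delta$, which proves the first bound. It also proves the second if fewer than $W$ old samples exist, since then $j\Delta\le W\Delta/t_*\le CV$.

**Step 3: use of the old samples.** Otherwise, the $W$ old samples meet $M\le\lceil W/t_*\rceil$ epochs. On these epochs, an invisible path equals $x^{(j)}+d$ with $\|d\|_{\rm TV}\le R:=2M\Delta\le CV$.

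Put $q=\lfloor W/(16\log(2pM))\rfloor\ge1$. Express $d/R$ as a convex combination of steps and sample $q$ of them independently. By (3), some average $\widetilde d$ of $q$ steps scaled by $R$ satisfies $\|\mathsf Z(d-\widetilde d)\|_2^2\le CR^2W/q$. Hence

$$\|\mathsf Z(x^{(j)}+\widetilde d)\|_2\le\tfrac12\theta\sqrt W,\qquad \theta:=C(1+V)\sqrt{\ell/W}.$$

In particular, at most $W/4$ old samples have $|\langle z_t,x^{(j)}+\widetilde d_t\rangle|>\theta$.

For fixed $\widetilde d$, consider the events $\{|\langle z_t,u+\widetilde d_t\rangle|>\theta\}$, indexed by $u\in\mathbb R^{p-1}$. Each is a union of two affine threshold events, so the class has VC dimension $O(p)$. The VC bound and the bounded differences inequality [14] show that all their counts are within $C\sqrt{pW}+W/4\le W/2$ of their means, except with probability $e^{-W/8}$. There are at most $(2pM)^q\le e^{W/16}$ choices of $\widetilde d$, so this is likely for all of them.

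If $\|x^{(j)}+\widetilde d_t\|_{S_t}>4\theta$ for every old $t$, the mean count would be at least $0.8W$. The count would then be at least $0.3W$, a contradiction. Since $\|\widetilde d_t\|_1\le R$, we may take

$$\mathcal S=\{u:\|u\|_1\le R\}+\bigcup_{t\text{ old}}\{h:\|h\|_{S_t}\le4\theta\}.$$

**Step 4: the width of $\mathcal S$.** Let $X\sim\mathcal N(0,\Sigma^{(j)})$. For every old $t$ and every vertex $b$,

$$|(K_tX)_b|\le K_{\max}\Big(|X_b-\langle w_b^{(j)},X_{\setminus b}\rangle|+\sum_{e=j-M+1}^j|\langle w_b^{(e)}-w_b^{(e-1)},X_{\setminus b}\rangle|\Big).$$

Multiply by $|X_b|$, sum over $b$ and apply Cauchy–Schwarz. This gives

$$\mathbb E\max_tX^\top K_tX\le pK_{\max}\sigma_{\max}(1+M\Delta). \tag{5}$$

By (2) and (5), the left side of (4) is at most $CR\sqrt\ell+C\theta\sqrt{p(1+V)}$. So (4) holds with $D=C(1+V)^{3/2}$, and Step 2 completes the proof. ∎

**Remark 5.3.** For any number of changes, it suffices that
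$$t_*\ge C\big[(1+\Delta)^3\ell\kappa^{-2}+(\Delta p)^{3/4}\ell^{1/4}\kappa^{-1/2}\big].$$
If the cumulative drift $\|K^{(j)}-K^{(0)}\|_{\rm op}$ is bounded, the left side of (5) is $O(p)$. The cube in the theorem then becomes a square, and $p^{3/4}$ becomes $p^{2/3}$.

We now turn to stable sequences. All the norms $\|\cdot\|_{S_t}$ are then comparable, and $\|\cdot\|$ denotes that of epoch $j$. A bar denotes the average of a path.

**Lemma 5.4.** *Suppose the sequence is $\gamma$-stable, FIT uses $N$ samples from at most $p$ epochs, $R\ge1$, and $\xi:=R^2\ell/N\le c$. Let $\widehat u$ be its output.*

*(a) Suppose the center $u$ is independent of these samples, and $\|w-w'\|_{\rm TV}\le R$ for a fixed vector $w'$. It is likely that $\|\widehat u-\bar w\|^2\le C(\|u-w'\|^2+\sqrt\xi)$.*

*(b) Suppose the center is free, $R\ge\sqrt p$, and the increments of $w$ have total $\ell_1$ norm at most $R$. It is likely that $\|\widehat u-\bar w\|^2\le C\sqrt\xi$.*

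*Proof.* Let $v$ be the fitted path.

(a) Put $h=u-w'$. The path $w+h$ is feasible, so $d=v-w-h$ has $\|d\|_{\rm TV}\le2R$. Optimality of $v$, independence of $h$, and (3) give

$$\|\mathsf Z(h+d)\|_2^2\le\|\mathsf Zh\|_2^2+2\langle\eta,\mathsf Zd\rangle\le CN(\|h\|^2+\sqrt\xi).$$

The same bound therefore holds for $\|\mathsf Zd\|_2^2$. The TV ball of radius $2R$ has $\mathfrak w\le CR\sqrt{N\ell}$ and $\mathfrak r\le CR\sqrt N$. Lemma 5.1 gives

$$\|\bar d\|\le\frac1N\sum_t\|d_t\|\le C(\|h\|+\xi^{1/4}),$$

and $\widehat u-\bar w=h+\bar d$.

(b) Put $x=v-w=\bar x+d$, so that $\|d\|_{\rm TV}\le4R$. Let $P$ project onto the image of the constant paths under $\mathsf Z$. It is likely that $\|P\eta\|_2^2\le C(p+\ell)\le CN\xi$. Since $w$ is feasible,

$$\|\mathsf Zx\|_2^2\le2\|P\eta\|_2\|\mathsf Zx\|_2+2\langle(I-P)\eta,\mathsf Zd\rangle .$$

By (3), this implies $\|\mathsf Zx\|_2^2\le CN\sqrt\xi$.

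The set $\{h+d:\ h\text{ constant},\ \|h\|\le1,\ \|d\|_{\rm TV}\le4R\}$ satisfies

$$\mathfrak w+\sqrt\ell\,\mathfrak r\le C\sqrt N(\sqrt p+R\sqrt\ell)\le CN\sqrt\xi ,$$

and it contains $x/\max(1,\|\bar x\|)$. Lemma 5.1 gives $\|\bar x\|\le C\xi^{1/4}+C\sqrt\xi\max(1,\|\bar x\|)$. The claim follows for small $c$. ∎

**Theorem 5.5.** *Let $\Delta\ge1$, $\varepsilon\in(0,1)$ and $M_*=\min\{J,\lceil\sqrt p/\Delta\rceil\}$. There is a constant $C_\varepsilon$, depending also on $\gamma,\sigma_{\max},K_{\max}$, with the following property. If*
$$t_*\ge C_\varepsilon\,\Delta^2M_*^{1+\varepsilon}\,\ell/\kappa^4,$$
*then Algorithm 2 with $H=\lceil1/\varepsilon\rceil$ has latency $\lceil C_\varepsilon\Delta^2\ell/\kappa^4\rceil$ at level $\delta$ on $\gamma$-stable sequences.*

*Proof.* We have $M_{h-1}^2/M_h\le4M^{1+1/H}$. Hence every call to FIT has $\xi\le\xi_0:=32(H+1)\kappa^4/C_\varepsilon$.

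Let $\bar w_h$ be the average true weight vector over $I_h$, except that $\bar w_0=w^{(0)}$ when $M=j$. Put $E_h=\|u_h-\bar w_h\|^2$. Either $E_0=0$, or Lemma 5.4(b) gives $E_0\le C\sqrt{\xi_0}$.

On $I_h$ we have $\|w-\bar w_{h-1}\|_{\rm TV}\le2\Delta M_{h-1}$, and different stages use disjoint samples. Lemma 5.4(a) therefore gives $E_h\le C(E_{h-1}+\sqrt{\xi_0})$.

Since $\bar w_H=w^{(j-1)}$, part (a) also applies to the last call. Its squared error is at most $C^{H+3}\sqrt{\xi_0}$, which is below $\kappa^2/(9K_{\max})$ for large $C_\varepsilon$. Now apply (2). ∎

**Remark 5.6.** Neither theorem uses the minimum edge strength before thresholding. Both therefore estimate all weights to any prescribed accuracy $\kappa/3$ in models with arbitrarily weak edges.

## 6. FUNDAMENTAL LIMITS

Throughout this section, $\sigma_{\max}=K_{\max}=5$, $\kappa\le1/16$ and $\Delta\ge8$. An algorithm *fails* if, on some admissible sequence, one of its outputs is wrong with probability at least $1/4$.

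Our hard instances contain two independent variables $Y=(X_1,X_2)\sim\mathcal N(0,\nu^{-1}I_2)$ and a vector $Z$ with $Z\mid Y\sim\mathcal N(Q^{-1}RY,Q^{-1})$. Their joint precision matrix is

$$\widetilde K=\begin{pmatrix}\nu I_2+R^\top Q^{-1}R&-R^\top\\-R&Q\end{pmatrix}. \tag{6}$$

The matrix $Q$ always has unit diagonal, and $\nu$ is chosen so that $\widetilde K_{11}=\widetilde K_{22}=3$. Initially $Q=I$ and $R=0$. We build $R$ gradually. The last change then shrinks $Q$ along the range of $R$, which produces a large entry $\widetilde K_{12}$ with a hidden sign $s$. The following lemma turns this sign into a question about the graph.

**Lemma 6.1.** *Let $\omega\in[4/p,1]$, and let $\widetilde K^{(0)},\dots,\widetilde K^{(M)}$ be precision matrices on at most $p/2$ variables such that:*

- *they have a common diagonal with entries in $[1,3]$, and all marginal variances are at most $3$;*
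- *consecutive differences have row $\ell_1$ norms at most $\Delta$;*
- *all off-diagonal entries have magnitude at most $\omega/2$, except that $\widetilde K_{12}^{(M)}=-s\omega$ with $s=\pm1$.*

*Then a fixed random map turns their samples into samples from an admissible sequence on $p$ variables with edge strength at least $\omega/8$. All its graphs are complete, except that $G^{(M)}$ lacks $\{1,2\}$ exactly when $s=1$. Stability is preserved.*

*Proof.* Add $p_1\ge p/2$ variables to reach dimension $p$, and set

$$K=\widetilde K\oplus(I-\mathbf 1\mathbf 1^\top/p_1)+\omega\mathbf 1\mathbf 1^\top .$$

In the old variables $x$ and new variables $a$, the quadratic form is

$$x^\top\widetilde Kx+\|a-\bar a\mathbf 1\|_2^2+\omega(\mathbf 1^\top x+\mathbf 1^\top a)^2 .$$

Thus $x$, $a-\bar a\mathbf 1$ and $\mathbf 1^\top x+\mathbf 1^\top a$ are independent. The law of $x$ is unchanged, and the law of $a$ given $x$ does not involve $\widetilde K$. Each new variable has variance at most $1+1/(\omega p_1^2)+3\le5$.

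Diagonal entries of $K$ are at most $4$. Off-diagonal entries are at least $\omega/2$, except for $K^{(M)}_{12}=(1-s)\omega$. Every changing row has a constant diagonal entry of at least $1$, so Assumption 3.1 holds. Adding a fixed positive semidefinite matrix preserves stability. ∎

**Theorem 6.2.** *There are absolute constants $c,p_0>0$ with the following property. If $p\ge\max\{p_0,(J\Delta/\kappa)^{10},(Jt_*)^2\}$, then every algorithm that answers within*
$$n\le cJ^2\Delta^2\kappa^{-2}\log p$$
*samples of each change fails.*

*Proof.* Put $\omega=8\kappa$, $B=\lfloor\sqrt p/2\rfloor$ and $q=\lfloor J^2\Delta^2/(4\omega)\rfloor\le p^{1/5}$. Let $Z$ consist of $B$ groups of $B$ coordinates. Choose $q$ groups uniformly at random, and let $v$ be the normalized indicator of their union.

Let $Q_\lambda$ be block diagonal, with unit diagonal and within-group entries $-(1-1/\lambda)/(B-1)$. Its eigenvalue on group indicators is $1/\lambda$, and its other eigenvalues are at least $1$. In (6), take

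$$Q=Q_{\lambda_j},\qquad R=\beta_jv\,(1,-s),\qquad \beta_j=\frac jJ\sqrt{\frac\omega B},$$

with $\lambda_j=1$ for $j<J$ and $\lambda_J=B$. The epochs before the last have length $t_*$.

Write $\tau_j^2=\beta_j^2\lambda_j$. Then $\widetilde K_{12}=-s\tau_j^2$ and $\nu=3-\tau_j^2\ge2$. Moreover $\tau_J^2=\omega$, while $\tau_j^2\le\omega/B$ earlier.

Since $\|v\|_1=\sqrt{qB}$, each change moves rows $1$ and $2$ by at most $1+\sqrt{\omega q}/J\le\Delta$. It moves the other rows by at most $2$. Variances are at most $2+\omega/q\le3$, and all other off-diagonal entries have magnitude at most $1/(B-1)\le\omega/2$. Lemma 6.1 therefore applies.

Given $Y_t$, the vector $Q_t^{1/2}Z_t$ has law $\mathcal N(a_tv,I)$, where $a_t=\tau_t(X_{t,1}-sX_{t,2})$. We have

$$\mathbb E\|a\|_2^2\le\omega(n+Jt_*/B)\le4\omega n .$$

For small $c$, it follows that $\|a\|_2^2\le(q/20)\log p$ with probability at least $0.9$.

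On this event, compare the conditional mixture over $v$ with the law in which every mean is zero. For an independent copy $v'$, the variable $q\langle v,v'\rangle$ is hypergeometric. Its moment generating function is dominated by the binomial one, so

$$1+\chi^2=\mathbb Ee^{\|a\|_2^2\langle v,v'\rangle}\le\exp\Big(\frac{q^2}Be^{\|a\|_2^2/q}\Big)\le\exp(3p^{-1/20}).$$

For large $p$, each of the two mixtures $s=\pm1$ is thus within total variation $0.2$ of a law that does not depend on $s$. Every test of $s$ has average error at least $0.3$. ∎

**Remark 6.3.** Theorems 5.2 and 6.2 match in $J$, $\Delta$, $\kappa$ and $p$, at any fixed level $\delta<1/4$. In this regime, the intermediate epochs reduce the worst-case latency by at most a constant factor.

The preceding argument needs $v$ to be very sparse. To reach $\sqrt p$ we hide the sign at the far end of a chain of dense directions. We use the Gaussian case of the information-percolation theorem.

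**Lemma 6.4** ([20]; see also [21])**.** *Give the vertices of a finite graph independent uniform signs $s_a$. On each edge $ab$, observe $\mu_{ab}s_as_b+g_{ab}$, where the $g_{ab}$ are independent standard Gaussians. For any two vertices $a,b$, the quantity $\mathbb E\big[\mathbb E(s_as_b\mid\text{observations})^2\big]$ is at most the probability that they are connected when each edge $e$ is kept independently with probability $\min(1,\mu_e^2)$. In particular, it is at most the sum of $\prod_e\mu_e^2$ over self-avoiding paths from $a$ to $b$.*

**Theorem 6.5.** *Let $8\le\Delta\le\sqrt p$ and $M_*=\min\{J,\lceil\sqrt p/\Delta\rceil\}$. Every algorithm fails, even with latency $n=t_*$, in each of the following cases.*

*(a) $t_*\le c_\varepsilon(\Delta^2M_*)^{1-\varepsilon}$, where $\varepsilon\in(0,1)$ and $c_\varepsilon>0$ depends only on $\varepsilon$. The hard sequences are $72\lceil2/\varepsilon\rceil^2$-stable.*

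*(b) $J\ge(p/\Delta^2)^{2/5}$ and $t_*\le c\,\Delta^{4/5}p^{3/5}/\log^5p$, where $c>0$ is absolute.*

*Proof.* We first prove failure whenever there are integers $k\ge2$, $m\ge1$, $1\le M\le J$ and a real $L\ge2$ with

$$km\le\tfrac14\min\{p,\ LM^2\Delta^2\},\qquad (M+L^2)\,t_*\le\frac{m^{1-1/k}}{1296\,k^4}. \tag{7}$$

The second condition implies $m\ge1296k^4L^2$.

**Step 1: the chain.** Let $\mathcal L$ be the Laplacian of the path on $k$ vertices, and let $\Gamma=(I+k^2\mathcal L)^{-1}$. Its entries are nonnegative and its rows sum to $1$.

Let $f$ be the first column of $\Gamma$. Summing its defining equations over indices greater than $l$ gives

$$k^2(f_l-f_{l+1})=\sum_{b>l}f_b .$$

Hence $f$ is nonincreasing, and the right side is at most $(k-l)/k$. Summing over $l$ gives $f_1-f_k\le1/(2k)$. Since $f_k\le1/k\le f_1$,

$$\omega:=k\Gamma_{1k}\in[1/2,1],\qquad k\Gamma_{11}=k\Gamma_{kk}\le3/2 .$$

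**Step 2: the models.** Let $Z$ consist of $k$ blocks of $m$ coordinates, with coordinate projections $P_l$. Let $u_l$ be supported on block $l$, with independent uniform entries $\pm m^{-1/2}$. Then $U=(u_1,\dots,u_k)$ has orthonormal columns.

Draw independent uniform signs $s_1,s_2$. Put $s=s_1s_2$ and $E=(s_1\mathbf e_1,-s_2\mathbf e_k)\in\mathbb R^{k\times2}$. For $j=1,\dots,M$, use (6) with

$$Q=\sum_l\pi_l(P_l-u_lu_l^\top)+\lambda_j^{-1}U\Gamma U^\top,\qquad R=\beta_j\sqrt k\,U\Gamma E .$$

Here $\beta_j=j/(M\sqrt L)$, while $\lambda_j=1$ for $j<M$ and $\lambda_M=L$. The numbers $\pi_l=(m-\Gamma_{ll}/\lambda_j)/(m-1)\in[1,2]$ give $Q$ unit diagonal. All epochs have length $t_*$. We examine the output for change $M$ and keep the model fixed afterwards.

Put $\tau_j^2=\beta_j^2\lambda_j$, so that $\tau_M=1$ and $\tau_j^2\le1/2$ earlier. Direct computation gives

$$Q^{-1}R=\tau_j\sqrt{\lambda_jk}\,UE,\qquad R^\top Q^{-1}R=\tau_j^2kE^\top\Gamma E,$$

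$$Q^{-1}=\sum_l\pi_l^{-1}P_l+\sum_l(\lambda_j-\pi_l^{-1})u_lu_l^\top+\lambda_jk^2\sum_{l<k}(u_l-u_{l+1})(u_l-u_{l+1})^\top. \tag{8}$$

In particular, $\widetilde K_{12}=-s\omega\tau_j^2$, and $\nu\in[3/2,3]$ is deterministic.

We check the hypotheses of Lemma 6.1.

- Each column of $R$ has $\ell_1$ norm $\beta_j\sqrt{km}$. By (7), each change moves rows $1$ and $2$ by at most $1+\Delta/2\le\Delta$.
- Entries of $R$ have magnitude at most $\sqrt{k/m}$, and off-diagonal entries of $Q$ at most $2/m$. Both bounds are below $1/4\le\omega/2$.
- The off-diagonal part of a row of $Q$ has $\ell_1$ norm at most $3$. The remaining rows therefore move by at most $7$.
- By (8), all variances are at most $1+3Lk^2/m\le2$.

Finally, $\|\widetilde K\|_{\rm op}\le4+\|Q\|_{\rm op}\le6$, and

$$\|\widetilde K^{-1}\|_{\rm op}\le1+Lk+L(1+4k^2)\le6Lk^2 .$$

The sequence is therefore $36Lk^2$-stable.

**Step 3: the sign is hidden.** By (8), the sample at time $t$ can be generated as

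$$\begin{aligned}Z_t={}&N_t+\tau_t\sqrt{\lambda_tk}\,(s_1X_{t,1}u_1-s_2X_{t,2}u_k)\\&+k\sqrt{\lambda_t}\sum_{l<k}g_{t,l}(u_l-u_{l+1})+\sum_l\sqrt{\lambda_t-\pi_l^{-1}}\;g'_{t,l}u_l .\end{aligned}$$

The $g$ and $g'$ are independent standard Gaussians. The coordinates of $N_t$ are independent Gaussians with known variances in $[1/2,1]$.

Each coordinate of $Z_t$ is noise plus three signal terms. Split its noise into three independent parts of equal variance, and reveal each signal term plus one part. Reveal also all $Y_t$, $|g_{t,l}|$ and $|g'_{t,l}|$. This can only help the algorithm.

Conditionally on the $Y_t$ and these magnitudes, we are in the setting of Lemma 6.4. There are three kinds of vertices:

- two *roots*, carrying $s_1$ and $s_2$;
- *coordinate vertices*, carrying the signs of the entries of the $u_l$;
- *latent vertices*, carrying the signs of the $g$ and $g'$.

An edge from a coordinate vertex to a latent variable $g$ at time $t$ has $\mu^2\le6\lambda_tk^2g^2/m$. The repeated observations between root $b$ and a coordinate vertex merge into one edge with $\mu^2\le\sum_t6\lambda_tkX_{t,b}^2/m$.

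Let $\Lambda=\sum_t\lambda_t^2\le(M+L^2)t_*$, summing over epochs $1,\dots,M$. We bound the expected total weight of self-avoiding paths between the roots. Such a path uses distinct latent variables, so its expected weight factorizes.

The first edge, summed over its $m$ choices, contributes at most $6k\Lambda$. At each time, a coordinate vertex has at most three latent neighbors, and each of these has at most $2m$ neighbors. A passage through a latent vertex therefore contributes at most

$$\sum_t3\cdot2m\cdot\Big(\frac{6\lambda_tk^2}m\Big)^2\,\mathbb Eg^4=\frac{648k^4\Lambda}m=:\zeta .$$

The last edge contributes at most $6k\Lambda/m\le\zeta$.

A path from block $1$ to block $k$ makes at least $k-1$ passages, and (7) gives $\zeta\le\frac12m^{-1/k}$. Consequently,

$$\mathbb E\big[\mathbb E(s\mid\text{data})^2\big]\le6k\Lambda\sum_{b\ge k}\zeta^b\le m\zeta^k\le\tfrac14 .$$

Every estimate of $s$ errs with probability at least $\frac12\big(1-\mathbb E|\mathbb E(s\mid\text{data})|\big)\ge\frac14$. By Lemma 6.1, the same holds for every estimate of $G^{(M)}$.

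**Step 4: parameters.** For (a), take
$$k=\lceil2/\varepsilon\rceil,\qquad L=2,\qquad M=M_*,\qquad m=\lfloor M^2\Delta^2/(16k)\rfloor .$$
Since $M\Delta\le2\sqrt p$, the first condition of (7) holds. For small $c_\varepsilon$, the hypothesis and $t_*\ge1$ force $m\ge1$. The second condition then follows from $(M\Delta)^{2-2/k}/M\ge(M\Delta^2)^{1-\varepsilon}$.

For (b), take
$$k=\lceil\log p\rceil,\qquad m=\lfloor p/(4k)\rfloor,\qquad M=\lceil(p/\Delta^2)^{2/5}\rceil,\qquad L=2(p/\Delta^2)^{1/5}.$$
Then $LM^2\Delta^2\ge p$, $m^{1/k}\le e$ and $M+L^2\le6(p/\Delta^2)^{2/5}$. So (7) holds for small $c$. ∎

**Remark 6.6.** For fixed $\Delta\ge8$ and $\kappa\le1/16$, Theorems 5.5 and 6.5(a) identify $1/2$ as the critical exponent over stable sequences. Spacing $p^{1/2+\varepsilon}$ suffices for every fixed $\gamma$ and large $p$. Spacing $p^{1/2-\varepsilon}$ fails once $\gamma\ge C/\varepsilon^2$.

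Before Lemma 6.1 is applied, the matrices in (a) have bounded eigenvalues. The same limit therefore holds for entrywise estimation of ordinary well-conditioned models.

## 7. CONCLUSION

Rapid localization of one change does not extend for free to a sequence of changes. When only the initial model is known, latency grows quadratically with the number of changes in high dimension. For spectrally stable systems, the required spacing grows linearly and levels off at $\sqrt p$, beyond which logarithmic latency can be maintained indefinitely.

Without stability, the limiting exponent lies in $[3/5,3/4]$, and its value remains open. We have also not determined the sharp dependence on $\kappa$ and on a fixed $\gamma$ in the stable case.
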